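# SignSGD: The Exact Price of Byzantine Adversaries under a Variance Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Akoun and Meyer tie the Byzantine tolerance of SignSGD to the probability $p$ that an honest worker finds the true sign of the gradient. They estimate $p$ from a variance bound alone. We determine how far this estimate can be improved. For every sufficiently large batch size and every signal-to-noise ratio, we compute the exact worst-case value of $p$. This solves the one-sided Chebyshev problem for the mean of a large i.i.d. sample. We deduce the optimal constant in the noise term of SignSGD with many workers, for every Byzantine fraction $\alpha<1/2$. The worst noise changes abruptly at $\alpha\approx0.292$, and adversaries that always send the same vector attain the bound.

## 1 Introduction

In SignSGD with majority vote, each worker averages a mini-batch of stochastic gradients and reports only the signs. A large vote resists a fraction $\alpha$ of Byzantine workers when $\alpha<1-1/(2p)$ [1]. However, $p$ depends on the gradient and on the shape of the noise, and the condition can fail near a stationary point. The real guarantee is therefore the size of the gradient at which it first fails.

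Cantelli's inequality gives this size for a batch of one sample. For larger batches it is not tight, because an average of independent samples cannot have its two-point extremal law. The central limit theorem does not answer the question either, since it is not uniform under a variance bound.

In this article, we recall the known bounds, prove the sharp inequality, and derive matching upper and lower bounds for the noise term of the convergence rate.

## 2 Previous work

We consider $M$ workers, without momentum or weight decay. At the point $x_k$, each honest worker sends the coordinate-wise sign of the average of $n$ oracle answers, with $\mathrm{sg}(0)=0$. Byzantine workers know everything, may collude, and send arbitrary vectors in $\{-1,0,1\}^d$. The iterate moves by $-\eta$ times the sign of the sum of all messages. We write $g=\nabla f$, $g_k=g(x_k)$ and $f_0=f(x_0)$.

### 2.1 Assumptions

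**Assumption 1.** (Lower bound) *There is a constant $f^*$ with $f\ge f^*$.*

**Assumption 2.** (Smoothness) *For all $x,y$, $\ |f(y)-f(x)-\langle g(x),y-x\rangle|\le\frac12\sum_iL_i(y_i-x_i)^2$.*

**Assumption 3.** (Variance bound) *Given the past, the oracle answers at $x$ are i.i.d. with mean $g(x)$, and their $i$-th coordinate has variance at most $\sigma_i^2$.*

### 2.2 Known bounds

Bernstein et al. [2, 3] obtain a noise term of order $\|\sigma\|_1/\sqrt M$ for symmetric unimodal noise and blind adversaries. Theorem 2bis of [1] states a similar rate for Byzantine adversaries without symmetry, under the condition $\alpha<1-1/(2p)$. Mengoli et al. [4] use the same condition. Paz et al. [5] remove it, and do not need independent workers. Their bound multiplies the single-worker noise term by a factor that tends to $(2-2\alpha)/(1-2\alpha)$, and they do not claim that it is tight.

For one coordinate, let $\lambda=ng^2/\sigma^2$ be the squared signal-to-noise ratio of a batch. Lemma 1bis of [1] states $1-p\le1/(2\lambda)$, while Cantelli's inequality gives $1-p\le1/(1+\lambda)$. The closest earlier statement to ours is Proposition 1 of Li and Prokhorov [6], which asserts $1-p\le(1+\lambda/n)^{-n}$ for all $\lambda$. Their argument evaluates only one two-point law, our Example 1. Example 2 shows that this assertion and Lemma 1bis both fail for large $\lambda$.

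Extremal problems for i.i.d. sums go back to Hoeffding and Shrikhande [7]. We borrow the use of Lagrange multipliers for such problems (see Mattner [8]) and the identity behind the zero-bias transform [9].

## 3 The exact probability of a wrong sign

**Lemma 1ter.** *There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$. Let $\widetilde g$ be the average of $n$ i.i.d. real variables with mean $g\ne0$ and variance at most $\sigma^2$. Put $\lambda=ng^2/\sigma^2$, and let $q\in(0,1/n)$ solve $(1-nq)^2=\lambda nq(1-q)$. Then*

$$\mathbb P(\mathrm{sg}(\widetilde g)\ne\mathrm{sg}(g))\le\max\left\{\left(1+\frac\lambda n\right)^{-n},\ 1-(1-q)^n\right\}.$$

*Equality is attained for every $g\neq 0$ and $\sigma>0$.*

The proof occupies the rest of this section. We first show that a worst counterexample must sit where the two expressions cross. There it must be close to one of two explicit laws, and we compare it with that law directly. Decimal constants are rounded in the safe direction.

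### 3.1 Two examples and a reduction

Assume $g>0$, and put $b=1+\lambda/n$ and $\mu=nq$.

**Example 1.** A sample equals $0$ with probability $1/b$, and $gb/(b-1)$ otherwise. The sign is wrong with probability $b^{-n}$.

**Example 2.** A sample equals $g-\sigma(B-q)/\sqrt{q(1-q)}$, where $B$ is Bernoulli$(q)$. The sign is wrong exactly when some sample has $B=1$. This has probability $1-(1-q)^n$.

Both laws have mean $g$ and variance $\sigma^2$, so only the upper bound remains. Set $J=(1/n-q)/(q(1-q))$. Then

$$b=1+q(1-q)J^2,\qquad \lambda=(1-\mu)J,\qquad \frac{db}{dq}=-J\big(2+(1-2q)J\big).$$

Map a sample $s$ to $Y=1-gs/(g^2+\sigma^2)$, clipped to $[0,n]$. Then $\mathbb EY^2\le1/b$, and a wrong sign implies the event $A=\{Y_1+\dots+Y_n\ge n\}$. Let $P=\mathbb P(A)$. Both expressions in the lemma decrease with $b$. We may therefore consider any law of $Y$ on $[0,n]$ and define $b,\lambda,q$ by $b=1/\mathbb EY^2$, with $q=0$ if $Y=0$.

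For fixed $\mu$, the two expressions tend to $e^{-(1-\mu)^2/\mu}$ and $1-e^{-\mu}$. Their order changes between $\mu=0.3473$ and $\mu=0.3475$. For large $n$, they are thus equal at some $q^*$ with $nq^*$ in this interval. Let $b^*$ be the corresponding value of $b$.

**Claim.** *For large $n$, if $q\le q^*$ then $P\le1-(1-q)^n$.*

The Claim also settles $q>q^*$. Multiplying $Y$ by an independent Bernoulli$(b/b^*)$ variable gives a law with parameter $q^*$. Hence $(b/b^*)^nP\le(b^*)^{-n}$, that is, $P\le b^{-n}$.

### 3.2 A worst counterexample

Suppose that the Claim fails. Choose a law minimising $(1-P)/(1-q)^n$ subject to $\mathbb EY^2\le1/b^*$. It exists because these laws form a compact set and $P$ is upper semicontinuous. It satisfies $q>0$ and $1-(1-q)^n<P<1$.

For $a>0$, replacing $Y$ by $1+a(Y-1)$ and clipping does not decrease $P$. So $a=1$ minimises $\mathbb E(1+a(Y-1))^2$, which gives $\mathbb EY=\mathbb EY^2$. Put

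$$X=bY,\quad z=X-1,\quad S=\sum_{i=1}^n z_i,\quad T=S-\lambda,\quad T'=T-z_n.$$

Then $z\ge-1$, $\mathbb Ez=0$, $\mathbb ES^2=\lambda$ and $A=\{T\ge0\}$. Define

$$G(z)=\mathbb P(T'+z\ge0),\qquad \kappa_0=\frac{1-P}{(1-q)J(2+(1-2q)J)}.$$

Move the law of $Y$ towards any admissible law $Q$ and differentiate. With $z=by-1$, minimality gives

$$\int\big[G(z)-P-\kappa_0((1+z)^2-b)\big]\,dQ(y)\le0.$$

The only constraint on $Q$ is linear and strictly feasible, so it has a non-negative Lagrange multiplier. This multiplier vanishes if $q<q^*$. Hence there is $\kappa\ge\kappa_0$, **with $\kappa=\kappa_0$ if $q<q^*$**, such that

$$G(z)\le Ph(z),\qquad h(z)=1+\frac{(1+z)^2-b}{w},\qquad w=\frac P\kappa.\tag{1}$$

Both sides have mean $P$, and $G$ is upper semicontinuous. Therefore **equality holds in (1) on the support of $z$**. Taking $z=-1$ shows that $w\ge b$.

Let $x_+=1+(1-q)J$, so that $\kappa_0(x_+^2-b)=1-P$. Since $G\le1$, we have $X\le x_+$. The variables $\xi=q+z/J$ and $W=\sum\xi_i$ thus satisfy

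$$-1\le\xi\le1,\qquad\mathbb E\xi=\mathbb E\xi^2=q,\qquad A=\{W\ge1\}.\tag{2}$$

### 3.3 The case $q<q^*$

Here $1-G=\kappa_0J(1-\xi)(2+(1-2q)J+J\xi)$ on the support. Since $\mathbb E[\xi(1-\xi)]=0$ and $J\ge1.877$,

$$\mathbb E[W;A^c]=n\kappa_0J^2\,\mathbb E[\xi^2(1-\xi)]\ge0.484(1-P)\,n\mathbb E[\xi^2(1-\xi)].$$

Split the law of $\xi$ into its highest part $\xi^+$, of weight $q$, and the rest $\xi^-$. Thus $\xi^-\le c\le\xi^+$ for some $c$. Let $s=1-\mathbb E\xi^+\in[0,1]$. By (2), $\mathbb E\xi^-\ge0$ and $(1-q)\mathbb E(\xi^-)^2=q\mathbb E[1-(\xi^+)^2]$. Consequently,

$$\mathbb E[\xi^2(1-\xi)]\ge q\,\mathbb E\big[(1-\xi^+)\big((1-c)(1+\xi^+)+(\xi^+)^2\big)\big]\ge qs.$$

Let $B$ count the samples of type $\xi^+$, and let $\psi=1-(1-q)^n\le0.294$. Then

$$\mathbb E(W-1)_+\ge\mathbb E[B(1-s)-1;\,B\ge2]\ge\mu-\psi-\mu s\psi.$$

Since $P=\mu-\mathbb E[W;A^c]-\mathbb E(W-1)_+$, we obtain

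$$P-\psi\le\mu s\big(\psi-0.484(1-P)\big)\le0.484\,\mu s\,(P-\psi).$$

This contradicts $P>\psi$.

### 3.4 Inequalities at the crossing point

Suppose now that there is a worst counterexample with $q=q^*$ for infinitely many $n$. For large $n$,

$$1.225\le\lambda\le1.227,\qquad1.877\le J\le1.88,\qquad0.2934\le P\le1/2,$$

the last bound being Cantelli's. Let $r=\mathbb E[T\mid A]$ and $V=\mathbb E[ST\mid A]$. Let $\pi$ be the law of $z$ biased by $z^2$. At every support point $z$,

$$r\ge-zh(z),\qquad \mathbb E(T'+z)_+\le P\big(r+zh(z)\big).\tag{3}$$

The second inequality follows from convexity in $z$ and from $\mathbb E(T')_+\le\mathbb ET_+$. It implies the first.

Pass to a subsequence along which $\pi$, $\lambda$, $P$, $w$ and the first two moments of $T$ given $A$ and given $A^c$ all converge. Until we return to finite $n$, letters denote limits. Call $z$ a *limit point* if it is a subsequential limit of support points. Every point in the support of $\pi$ is one. Put

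$$\zeta=\frac{2+z}w,\qquad h=1+z\zeta,\qquad\hat h=\mathbb E_\pi\min(1,h),\qquad\gamma=\max(1/w,\,0.33).$$

The identity $\mathbb E[S\mid A]=n\mathbb E[zh(z)]$ becomes

$$\mathbb E_\pi\zeta=1+r/\lambda.\tag{4}$$

**The overshoot.** If $|z|\le c$ holds $\pi$-almost surely, then

$$V\ge\lambda\hat h,\qquad r\ge\frac{\lambda\hat h}{\lambda+c+\lambda/c}.\tag{5}$$

To prove this, take two independent copies $z,z'$ at finite $n$. Let $\Pi$ be the law of $(\underline z,j)=(\min(z,z'),|z-z'|)$ biased by $j^2$. For any Lipschitz function $F$,

$$\mathbb E[SF(T)]=\lambda\,\mathbb E_\Pi\,\mathbb E\frac{F(T'+\underline z+j)-F(T'+\underline z)}j.$$

The law $\Pi$ converges to that of $(\min(z,0),|z|)$ under $\pi$. Indeed, expand $(z-z')^2$ against a Lipschitz test function. The square terms give this limit, and the normalised cross term is $O(n^{-1/2})$ because $\mathbb E[zz']=0$.

The choice $F(s)=s_+$ gives the first bound. For $F(s)=\min(s_+,c)$, the left side is at most $(\lambda+c)Pr$. The difference quotient is non-negative, and for $j\le c$ it is at least $\mathbf 1_{s\ge0}-s_+/c$ at $s=T'+\underline z$. Use a slightly larger $c$, apply (3), and pass to the limit. This gives $(\lambda+c)r\ge\lambda(\hat h-r/c)$, as required.

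In particular, $r\ge0.326\,\hat h$.

**The law below the threshold.** Put $\omega=P/(1-P)\ge0.415$. From $\mathbb ES=0$ and $\mathbb ES^2=\lambda$,

$$\begin{aligned}-\mathbb E[T\mid A^c]&=\lambda+\omega(\lambda+r)\ge1.733+0.415r,\\ \mathrm{Var}(T\mid A^c)&=\lambda(1+\omega)-\omega(\lambda^2+\lambda r+V)-\omega^2(\lambda+r)^2\\&\le0.8522-0.508\,\hat h-0.93r-0.172r^2.\end{aligned}\tag{6}$$

Let $a$ be any lower bound for the first quantity, and $\ell^2>0$ any upper bound for the second. Every limit point $z>0$ satisfies

$$0.415\,\gamma\,z(2+z)\left(1+\frac{(a-z)_+^2}{\ell^2}\right)\le1.\tag{7}$$

Indeed, $T-T'\to0$ in probability. By equality in (1), for each $\varepsilon>0$ the probability $\mathbb P(T\ge-z-\varepsilon\mid A^c)$ is asymptotically at least $\omega z(2+z)/w$. Also $\omega/w\ge0.415\gamma$, because $\kappa\ge\kappa_0$ gives $\omega/w\ge1/7.295$. Cantelli's inequality for $T$ given $A^c$ yields (7).

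**A gap in the support.** Let $x=\min(1+\min\operatorname{supp}\pi,\ 0.674)$. By (3) and (5),

$$\hat h\ge1-\gamma+\gamma x^2,\qquad r\ge(1-x)(1-\gamma+\gamma x^2).$$

It follows that

$$0.508\,\hat h+0.93r\ge\frac{1-\gamma}{0.67}(0.67+0.33x^2)(1.438-0.93x)\ge0.992(1-\gamma),$$

since the cubic is decreasing. We may thus take $\ell^2=\gamma-0.14$ and $a=1.733$. Write $Z=z(2+z)$. For $0<z\le1.3$, inequality (7) and $Z\gamma+0.337/\gamma\ge1.16\sqrt Z$ give

$$1.16\sqrt Z+Z\big((1.733-z)^2-0.14\big)\le2.41.$$

The first term is increasing. The second is log-concave, so its minimum on an interval is at an endpoint. On $[1/3,0.9]$, $[0.9,1.2]$ and $[1.2,1.3]$, the sum is at least $1.02+1.41$, $1.87+0.55$ and $2.27+0.20$ respectively. Hence **no limit point lies in $[1/3,1.3]$**.

### 3.5 First case: all limit points are below $1/3$

**The law is close to Example 1.** Here (5) applies with $c=1$, so $r\ge0.355\,\hat h$. Put $\theta=1-1/w$. As above, there is $x\in[0,0.645]$ with $r\ge(1-x)(\theta+(1-\theta)x^2)$. Since $(1-x)(1+5.25x^2)\ge0.94$ on this interval,

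$$r\ge0.94\min(\theta,0.16).\tag{8}$$

Let $H=\sum(h(z_i)-1)$, and let $e_2,e_3$ be the elementary symmetric polynomials in the $z_i$. The variables $1,H,e_2,e_3$ are orthogonal, $\mathbb Ee_k^2\le\lambda^k/k!$, and $\mathbb EH^2=\mathbb E[H\mid A]$. Expanding $\mathbb E(\mathbf 1_A/P-1-H-e_2-e_3/3)^2\ge0$ gives, in the limit,

$$\frac1P-1\ge\lambda\mathbb E_\pi\zeta^2+2\mathbb E[e_2\mid A]-\frac{\lambda^2}2+\frac23\mathbb E[e_3\mid A]-\frac{\lambda^3}{54}.$$

We have $2e_2=S^2-\sum z_i^2$ and $6e_3=S^3-3S\sum z_i^2+2\sum z_i^3$. Moreover $S^3\ge\lambda^3+3\lambda ST$ on $A$. With $I=\mathbb E_\pi h-\hat h=\mathbb E_\pi[z_+\zeta]$, inequalities (3) and (5) give

$$\begin{aligned}2\mathbb E[e_2\mid A]&\ge\lambda^2+\lambda r-\lambda I,\\6\mathbb E[e_3\mid A]&\ge\lambda^3-3\lambda^2I-3\lambda r-\lambda\mathbb E_\pi[z_+h].\end{aligned}$$

By (4), $\lambda\mathbb E_\pi\zeta^2=\lambda+2r+\lambda\mathbb E_\pi(\zeta-1)^2$. Altogether,

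$$2.816\,r+\lambda\mathbb E_\pi\Gamma\le0.263,\qquad\Gamma=(\zeta-1)^2-1.41z_+\zeta-z_+h/9.\tag{9}$$

The function $\Gamma$ is non-negative for $z\le0$ and concave for $z\ge0$. On $[0,1/3]$, therefore,

$$\Gamma\ge\min\{0,\ (y-1)^2-0.483y-0.038\}\ge-0.58,\qquad y=\tfrac73(1-\theta).\tag{10}$$

The function $0.999\min(1,h)+\lambda\Gamma$ has $\pi$-mean at most $0.263$. It is at least $0.28$ for $z>0$ and at least $0.999\theta$ for $z\le0$. Hence $\theta\le0.264$.

Next, $(1-\theta)\pi(z>0)\le\hat h-\theta\le2.817r-\theta$. Whenever $\lambda\Gamma\ge-k(1-\theta)$ with $k\geq 0$, inequality (9) gives

$$(2.816-2.817k)\,r+k\theta\le0.263.$$

We apply this three times, with (8) and (10).

- From $\theta\le0.264$, we may take $k=0.59$, and we get $\theta\le0.16$.
- We may then take $k=0.1$, and we get $\theta\le0.12$.
- We may then take $k=0$, and we get $r\le0.0934$ and $\theta\le0.1$.

By (3), a limit point $z=x-1\le0$ has $x^2(1-x)\le r$, so $x\notin[0.4,0.87]$. Some limit point has $x<0.4$, because $\hat h<0.87^2$.

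**Comparison with Example 1.** We return to finite, large $n$. The support of $X$ avoids $[0.4,0.87]$, and its minimum $x_0$ is below $0.4$. Put $u=w-b$ and $R=wr$. Then $wb\le1.12$, $u\le0.12$ and $R\le0.104$. By (3),

$$R\ge(1-x_0)(u+x_0^2)\ge u-u^2/2.4\ge0.95u.$$

Computing $r=n\mathbb E[(X-b)h]$ gives

$$D:=n\mathbb E[X(X-b)^2]=R+\lambda u\le2.3R\le0.24.$$

Let $\beta=\min\{\mathbb P(X<0.4),1-1/b\}$. Split the law of $Y$ into its lowest part $Y^-\le 0.4$, of weight $\beta$, and the rest $Y^+$. Thus $Y^-\le c\le Y^+$ for some $c$. Put

$$\nu=\frac{n\beta}{1-\beta},\qquad\delta=\frac{\lambda-\nu}b\ge0,\qquad s_j=\nu\,\mathbb E(Y^-)^j.$$

Then $(1-\beta)(1-\delta/n)=1/b$ and $n\mathbb E(Y^+)^j=n-\delta-s_j$ for $j=1,2$. In particular $n\mathbb E(1-Y^+)^2=\delta+2s_1-s_2$, and so

$$D\ge\frac{n\mathbb E[Y(1-Y)^2]}{1-\beta}\ge c\delta+\nu\,\mathbb E\big[Y^-\big(c(2-Y^-)+(1-Y^-)^2\big)\big].$$

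If $\delta=0$, this gives $s_1\le D$. If $\delta>0$, we may take $c=0.86$, which gives $\delta+2s_1\le D/0.86\le0.28$.

Let $U$ be the sum of $n$ independent copies of $Y^+-1$. We have $s_1^2\le\lambda s_2$ and $(1-\delta/n)^n\ge1-\delta+0.45\delta^2$. In both cases, therefore,

$$\mathbb E(1+U)^2\le1-\delta-s_2+(\delta+s_1)^2\le(1-\delta/n)^n+0.75D^2.\tag{11}$$

Let $\tau=\frac12+\delta$ and $\Psi(s)=(1+\tau s)\mathbf 1_{s\ge0}$. Condition on the number $k$ of samples of type $Y^-$, and replace them by fresh copies of $Y^+$. Each copy is at least $0.99$ with probability $1-o(1)$, and it then raises the sum by at least $0.59$. Since $\nu\le\lambda-\delta$, we obtain

$$P(1+\tau r/b)=\mathbb E\Psi(T/b)\le(1-\beta)^n\,\mathbb E\Phi(U),\qquad\Phi(s)=\sum_{k\ge0}\frac{(1.23-\delta)^k}{k!}\Psi(s-0.59k).$$

We check that $\Phi(s)\le(1+s)^2$.

- For $s<0.59$, this is immediate.
- We have $\Phi(0.59)\le2.525<1.59^2$, and $\Phi$ has slope at most $1.74$ on $[0.59,1.18)$.
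- For $s\ge1.18$, $\ \Phi(s)\le3.43e^{-\delta}+1.91\tau+2.68(s-1.18)$, where $3.43e^{-\delta}+1.91\tau\le4.39<2.18^2$.

With (11), this gives

$$P(1+\tau r/b)\le b^{-n}\left(1+\frac{0.75D^2}{1-\delta}\right).$$

But $0.75D^2\le0.42R$, whereas $(1-\delta)\tau r/b\ge R/(2wb)\ge0.44R$. Hence $P\le b^{-n}=1-(1-q)^n$, a contradiction.

### 3.6 Second case: some limit point exceeds $1.3$

**The law is close to Example 2.** By (7), $\gamma\le0.562$. Put now $D=\mathbb E_\pi(1.88-z)$. Since $y(2-y)\le0.36(1.88+y)$ for all $y$, we have $1-\hat h\le0.36\gamma D$. From (4) and (5), $\gamma(3.88-D)\ge1+0.2656\,\hat h$. Therefore

$$\gamma D\le4.291\gamma-1.399,\qquad1-\hat h\le k:=1.545\gamma-0.503\le0.37.$$

By (6), we may take $a=1.868-0.136k$ and $\ell^2=0.023+0.85k$. For a limit point $z>1.3$, put $t=(a-z)_+\le0.568$. Then $z(2+z)\ge a(2+a)(1-0.82t)$, and (7) gives

$$\frac1\gamma\ge0.415\,a(2+a)\left(1-0.82t+\frac{0.53t^2}{\ell^2}\right).\tag{12}$$

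The last bracket is at least $1-0.32\ell^2$, so $1/\gamma\ge2.976-1.14k$. Hence $1/\gamma+1.762\gamma\ge3.549$. By convexity, this fails on $[0.339,0.562]$. Thus $\gamma<0.339$, $k<0.021$ and $D<0.165$.

We may now use $a=1.865$ and $\ell^2=0.041$, together with $\gamma\ge0.33$. By (12), limit points above $1.3$ exceed $1.787$. By (7), those below $1/3$ are below $0.07$.

**Comparison with Example 2.** For finite, large $n$, the law of $\xi$ is therefore a mixture of $\xi^+\in[0.95,1]$, with some weight $\beta=O(1/n)$, and $\xi^-\le0.038$. Put

$$\nu=\frac{n\beta}{1-\beta},\quad\delta=\frac{\mu}{1-\beta}-\nu,\quad s_j=\nu\,\mathbb E(1-\xi^+)^j,\quad m=n\mathbb E\xi^-,\quad v=n\mathbb E(\xi^-)^2.$$

By (2),

$$\delta=v-2s_1+s_2\in[-2s_1,v],\qquad m=v-s_1+s_2\in[-s_1,v].$$

The quantity $n\mathbb E[\xi^2(1-\xi)]$ tends to $\mu\mathbb E_\pi(1-z/J)\le0.031$, so $v\le0.033$. It follows that $0.31\le\nu\le0.39$, $s_1\le0.02$ and $s_2\le0.05s_1$.

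Let $W'_j$ be the sum of $j$ independent copies of $\xi^-$, and let $\Lambda=1-\xi^+-W'_{n-1}$. Keeping only batches with at most one sample of type $\xi^+$,

$$1-P\ge(1-\beta)^n\big[1-\mathbb P(W'_n\ge1)+\nu\,\mathbb P(\Lambda>0)\big].\tag{13}$$

Since $\mathbf 1_{\Lambda>0}\ge1.6\Lambda-0.64\Lambda^2$,

$$\begin{aligned}\nu\,\mathbb P(\Lambda>0)+\delta\ge{}&(1-2.24\nu)v+(1.6\nu-0.4)s_1-(1.6\nu-0.36)s_2\\&-1.28s_1^2-0.64\nu m^2-o(v+s_1).\end{aligned}$$

Using $e^{-\delta}\le1-\delta+0.51\delta^2$, we get

$$\nu\,\mathbb P(\Lambda>0)+1-e^{-\delta}\ge0.12v+0.08s_1-0.76v^2-3.6s_1^2\ge0.09v.$$

The centred summands of $Z=W'_n-m$ are at most $0.04$. Since $(e^y-1-y)/y^2$ is increasing, $\mathbb Ee^{10Z}\le e^{58v}$. Markov's inequality for $e^{10Z}-1-10Z$ then gives

$$\mathbb P(W'_n\ge1)\le\mathbb P(Z\ge0.96)\le\frac{e^{58v}-1}{e^{9.6}-10.6}\le0.02v.$$

By (13), $1-P\ge(1-\beta)^ne^{-\delta}\ge(1-\beta)^n(1-\delta/n)^n=(1-q)^n$. This last contradiction proves the Claim and **Lemma 1ter**. ∎

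## 4 The convergence rate with Byzantine adversaries

For $0\le\alpha<1/2$, define

$$C(\alpha)=\max\left\{\sqrt{\ln\frac{2-2\alpha}{1-2\alpha}},\ \frac{1-\ln(2-2\alpha)}{\sqrt{\ln(2-2\alpha)}}\right\}.$$

**Theorem 2ter.** *Fix $\alpha<1/2$, $\sigma$, a vector $L$ with positive entries, and $\Delta=f_0-f^*>0$. Run SignSGD for $K$ iterations with $\lfloor\alpha M\rfloor$ Byzantine workers and*

$$\eta=\sqrt{\frac{\Delta}{\|L\|_1K}},\qquad n=K,\qquad N=K^2.$$

*Let $\mathcal E$ be the supremum of $\frac1K\sum_{k<K}\mathbb E\|g_k\|_1$ over all adversaries and all problems satisfying Assumptions 1 to 3. As $\min(K,M)\to\infty$,*

$$2C(\alpha)\|\sigma\|_1-o(1)\ \le\ N^{1/4}\mathcal E\ \le\ 2C(\alpha)\|\sigma\|_1+\tfrac32\sqrt{\|L\|_1\Delta}+o(1).$$

*Proof.* Let $P_\alpha=1-1/(2-2\alpha)$. Let $c_n(P)$ be the value of $\sqrt\lambda$ at which the bound of **Lemma 1ter** equals $P$. Inverting the two expressions shows that $c_n(P)\to C(\alpha)$ as $n\to\infty$ and $P\to P_\alpha$.

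*Upper bound.* Condition on the past and fix a coordinate $i$. The vote is right if the proportion of wrong honest signs is below $P_\alpha$.

Suppose that $\sqrt n|g_{k,i}|>c_n(P_\alpha-M^{-1/4})\sigma_i$. By **Lemma 1ter**, $1-p\le P_\alpha-M^{-1/4}$. By Chebyshev's inequality, the vote fails with probability at most $2(1-p)/\sqrt M$. Cantelli's inequality also gives $|g_{k,i}|(1-p)\le\sigma_i/(2\sqrt n)$. For smaller gradients, we bound the failure probability by $1$. In both cases,

$$|g_{k,i}|\,\mathbb P(\text{vote fails})\le(C(\alpha)+o(1))\,\sigma_i/\sqrt n.$$

By Assumption 2,

$$\mathbb E[f(x_{k+1})-f(x_k)]\le-\eta\,\mathbb E\|g_k\|_1+2\eta(C(\alpha)+o(1))\frac{\|\sigma\|_1}{\sqrt n}+\frac{\eta^2}2\|L\|_1.$$

Summing over $k$ proves the upper bound.

*Lower bound.* Fix a small $\varepsilon>0$ and put $c=c_n(P_\alpha+\varepsilon)$. One of the two examples provides a noise variable with mean $0$ and variance $1$ whose batch average is at most $-c/\sqrt n$ with probability $P_\alpha+\varepsilon$. The oracle adds $\sigma_i$ times this noise to coordinate $i$.

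Choose a smooth $1$-periodic function $\phi<1$ with $\int_0^1\phi=0$ and $\int_0^1|\phi|\ge2-\varepsilon$. It suffices to take $\phi$ close to $1$ outside a narrow, deep dip. Translate it so that its primitive is minimal at $0$. Start from $x_0=0$ on

$$f(x)=\frac c{\sqrt n}\sum_i\sigma_i\int_0^{x_i}\phi,\qquad f^*=-\Delta.$$

For large $K$, Assumptions 1 to 3 hold.

At every point, an honest sign equals $-1$ with probability at least $P_\alpha+\varepsilon$. Let the adversaries always send $-1$. Since $\alpha+(1-\alpha)P_\alpha=1/2$, each vote equals $-1$ with probability $1-o(1)$. By Markov's inequality, with probability $1-o(1)$ each coordinate visits all of $0,\eta,\dots,(1-o(1))K\eta$.

Since $\eta\to0$ and $K\eta\to\infty$, a Riemann sum gives $\mathcal E\ge(2-\varepsilon-o(1))\,c\|\sigma\|_1/\sqrt K$. Letting $\varepsilon\to0$ ends the proof. ∎

**Remark 1.** Since $\|L\|_1\Delta$ may be arbitrarily small, the coefficient $2C(\alpha)$ is optimal. In particular, the factor $1/\sqrt M$ of Theorem 2bis in [1] cannot be kept once its condition on $p$ is dropped.

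**Remark 2.** The adversaries of the lower bound observe nothing. Omniscience does not increase the worst-case noise term.

**Remark 3.** The worst noise is that of Example 1 up to $\alpha\approx0.292$, and that of Example 2 afterwards. The table compares the coefficients of $2\|\sigma\|_1N^{-1/4}$ for many workers. Its second row uses Cantelli's inequality in the proof above.

| $\alpha$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 |
|---|---|---|---|---|---|
| Paz et al. [5] | 2 | 2.25 | 2.67 | 3.5 | 6 |
| Cantelli: $(1-2\alpha)^{-1/2}$ | 1 | 1.12 | 1.29 | 1.58 | 2.24 |
| Optimal: $C(\alpha)$ | 0.83 | 0.90 | 0.99 | 1.14 | 1.91 |

## 5 Conclusion

We have determined the worst-case value of the parameter $p$ of [1] at every signal-to-noise ratio, and with it the optimal noise term of majority vote. We have not computed $n_0$, and we conjecture that **Lemma 1ter** holds for every $n$. We do not claim that the constant $3/2$ in the optimisation term is sharp, and momentum is not covered.

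For non-negative variables constrained only by their means, the corresponding extremal problem is Samuels' conjecture. We refer to Ling [10] for its recent proof, and to Strack and Westermann [11] for sharp far-tail bounds. Our proof does not use these results.
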